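# The College Application Problem with Correlated Gaussian Scores and Idiosyncratic Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the choice of a budget-feasible set of college applications when admissions follow a multivariate probit model. If at least a fixed share of the variance of each college's score is idiosyncratic, we give a randomized polynomial-time approximation scheme. The number of common factors, the signs of the correlations, the utilities, the fees, and the cutoffs are unrestricted. We then determine how much noise an accurate solution requires. Suppose that every cutoff is positive, and that each college's idiosyncratic variance times its squared standardized cutoff is at least a constant $\kappa\ge1$. Then the ratio $1-17\kappa e^{-\kappa/4}$ is attainable in randomized polynomial time. Unless 3SAT has randomized subexponential-time algorithms, the ratio $1-c\kappa^{-2}e^{-\kappa/4}$ is not, where $c>0$ does not depend on $\kappa$. The algorithms rest on a dimension-free inequality that compares the value of a portfolio with a concave function.

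## 1 Introduction

We study the following problem:

$$
\begin{aligned}
\text{maximize}\quad & v(\mathcal X)=\operatorname E\bigl[\max\{t_jZ_j: j\in\mathcal X\}\bigr]\\
\text{subject to}\quad & \mathcal X\subseteq\mathcal C,\quad \sum_{j\in\mathcal X}g_j\le H,\\
\text{where}\quad & Z_j=\mathbf 1\{W_j+\sigma_j\xi_j\ge\tau_j\}.
\end{aligned}\tag{1}
$$

A student with budget $H$ faces the colleges $\mathcal C=\{1,\dots,m\}$. College $j$ charges a fee $g_j>0$, offers utility $t_j>0$, and admits her if her score $W_j+\sigma_j\xi_j$ reaches the cutoff $\tau_j$. The centered Gaussian vector $W$ records what the committees' opinions have in common, such as an exam result she has not yet seen or the quality of her recommendation letters. The $\xi_j$ are standard normal, independent of one another and of $W$, and represent the noise of individual readers. We take $\sigma_j\in(0,1]$ and $\operatorname{Var}(W_j)=1-\sigma_j^2$. The covariance matrix of $W$ is otherwise arbitrary and is part of the input.

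Kapur and Hong (2022) solved the independent case, $W=0$. They justify independence by supposing that the admissions probabilities are estimated for the individual student. But whatever the student does not know about her own application affects many decisions at once, and this is a main reason to diversify. We ask whether a nearly optimal portfolio can still be computed.

The answer depends on the noise, and not on the number of common factors. If all $\sigma_j$ are at least a constant $\sigma_0>0$, then (1) has a randomized polynomial-time approximation scheme (PTAS). This covers every correlation matrix of scores whose least eigenvalue is at least $\sigma_0^2$. If instead all $\tau_j>0$ and $\sigma_j^2\tau_j^2\ge\kappa$, then the least relative error attainable in polynomial time is

$$e^{-\kappa/4\,\pm\,O(\log\kappa)}\qquad\text{as }\kappa\to\infty .$$

The lower bound here assumes that 3SAT has no randomized subexponential-time algorithms.

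### 1.1 Methodological orientation

Exact methods are known at the two extremes of dependence. With independent admissions and identical fees, a greedy algorithm is optimal (Chade and Smith 2006; Kapur and Hong 2022). With differing fees, Kapur and Hong prove NP-completeness and give a fully polynomial scheme. The schemes for the expected maximum of general random variables also assume independence (Mehta et al. 2020; Segev and Singla 2021). At the other extreme, Ali and Shorrer (2025) give a polynomial-time algorithm for colleges that use a common score. Che et al. (2025) describe the difficulty that correlation causes in empirical work on school choice.

For general dependence, the best published guarantee we know is the ratio $1-1/e$ that follows from submodularity (Sviridenko 2004). Hunter et al. (2016) appeal to this ratio in their study of "picking winners," whose Gaussian version is (1) with identical fees and utilities. For arbitrary joint distributions it cannot be improved unless P = NP (Feige 1998). Nor does it suffice that the admission events are halfspaces: covering a finite point set by halfspaces has no PTAS even in four dimensions, unless P = NP (Badanidiyuru et al. 2012).

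Our algorithm replaces each conditional rejection probability $1-p$ by $e^{-p}$. Dughmi et al. (2011) used this substitution to make coverage functions concave, at the cost of a factor $1-1/e$. Our main technical result is that for selective colleges with noisy Gaussian scores, it costs almost nothing, whatever the covariance matrix. The remaining steps are standard: importance sampling (Karp and Luby 1983), partial enumeration (Sviridenko 2004), and pipage rounding (Ageev and Sviridenko 2004).

The lower bound works in the regime of nearly complete dependence studied by Hüsler and Reiss (1989). There, choosing a portfolio resembles choosing codewords for a Gaussian channel. Barman and Fawzi (2018) treat codeword selection for general channels as a coverage problem. Our error estimate is a truncated union bound of the kind common in coding theory (compare Gallager 1965).

### 1.2 Structure of this paper

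Section 2 fixes notation and shows that ignoring correlation can be arbitrarily costly. Section 3 proves the comparison inequality (Theorem 1). Section 4 derives an algorithm from it (Theorem 2) and obtains the PTAS for markets with $\sigma_j\ge\sigma_0$ (Theorem 3). Section 5 proves the conditional lower bound (Theorem 4). Section 6 lists open questions.

## 2 Notation and preliminary results

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. The probability of admission to college $j$ is $f_j=\Phi(-\tau_j)$. We write $v^*$ for the optimum of (1), set $v(\varnothing)=0$, and assume that each $g_j\le H$. A positive outside option can be subtracted from all utilities; adding it back only improves an approximation ratio.

We count arithmetic operations, evaluations of elementary functions and of $\Phi$, and draws from possibly truncated normal distributions as single steps. All tolerances below are inverse polynomial, so for rational data with polynomially bounded cutoffs, polynomially many bits of precision suffice.

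### 2.1 Conditioning on the common factors

Given $W$, the decisions are independent, and college $j$ admits the student with probability

$$p_j=\Phi(Y_j),\qquad Y_j=(W_j-\tau_j)/\sigma_j .$$

Hence $v(\mathcal X)=\operatorname E[v(\mathcal X\mid W)]$, where

$$v(\mathcal X\mid W)=\int_0^\infty\Bigl(1-\prod_{j\in\mathcal X:\,t_j>u}(1-p_j)\Bigr)\,du. \tag{2}$$

For each $W$, this function is nondecreasing and submodular in $\mathcal X$ (Kapur and Hong 2022, Theorem 1).

**Definition 1** (Reach school). For $\kappa\ge1$, college $j$ is a *$\kappa$-reach school* if $\sigma_j\tau_j\ge\sqrt\kappa$. We write $\delta(\kappa)=16\kappa e^{-\kappa/4}$.

A student admitted to a selective college clears the cutoff by about $1/\tau_j$. Thus $\sigma_j\tau_j$ compares the noise with the typical margin of admission.

**Example 1.** Take $2n$ colleges with $t_j=g_j=1$ and $f_j=1/n$, and let $H=n$. The first $n$ have scores $(G_0+\xi_j)/\sqrt2$ for one standard normal $G_0$. The others have scores $\xi_j$. An algorithm that sees only the $f_j$ may choose the first group. The best score in that group is at most $\sqrt{\ln n}+O(1)$ in probability, while the cutoff is asymptotic to $\sqrt{2\ln n}$. Its valuation therefore tends to zero. The second group has valuation at least $1-1/e$.

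### 2.2 Gaussian estimates

The function $\Phi$ is log-concave. The hazard rate $h(z)=\varphi(z)/\Phi(-z)$ is increasing, and for $z>0$,

$$z\le h(z)\le z+\min\{1,1/z\},\qquad \Phi(-z)\le e^{-z^2/2}. \tag{3}$$

If $G$ is a standard Gaussian vector, $b$ is a fixed vector, and $\psi\ge0$, a change of variables gives

$$\operatorname E[\psi(G)]=\operatorname E\bigl[\psi(G+b)\,e^{-\langle b,G\rangle-|b|^2/2}\bigr]. \tag{4}$$

In one dimension, this reads $\Phi(y+b)=\operatorname E[\mathbf 1\{G\le y\}e^{-bG-b^2/2}]$. The Cauchy–Schwarz inequality then yields

$$\Phi(y+b)^2\le e^{b^2}\,\Phi(y). \tag{5}$$

## 3 A concave surrogate

Suppose the student has committed to a set $\mathcal B$ of colleges. For $x\in[0,1]^{\mathcal C\setminus\mathcal B}$, define

$$F_{\mathcal B}(x\mid W)=\int_0^\infty\Bigl(1-\prod_{j\in\mathcal B:\,t_j>u}(1-p_j)\prod_{j\notin\mathcal B:\,t_j>u}e^{-x_jp_j}\Bigr)\,du$$

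and $F_{\mathcal B}(x)=\operatorname E[F_{\mathcal B}(x\mid W)]$. Both are concave in $x$.

To compare $F_{\mathcal B}$ with $v$, let $\mathcal R$ be a set of colleges and put $\Lambda=\sum_{j\in\mathcal R}p_j$. Since $(1-p)e^p\ge1-p^2$ on $[0,1]$,

$$0\le e^{-\Lambda}-\prod_{j\in\mathcal R}(1-p_j)\le e^{-\Lambda}\sum_{j\in\mathcal R}p_j^2. \tag{6}$$

We therefore want an inequality of the form

$$\operatorname E\Bigl[e^{-\Lambda}\sum_{j\in\mathcal R}p_j^2\Bigr]\le\delta\,\operatorname E\bigl[1-e^{-\Lambda}\bigr] \tag{7}$$

in which $\delta$ is small and does not depend on $|\mathcal R|$. No such bound holds pointwise, because $p_j$ can be close to one. The factor $e^{-\Lambda}$ cannot be dropped either, because $\sum_j\operatorname E[p_j^2]$ grows with $|\mathcal R|$.

### 3.1 Nonnegative correlations

One case is simple and explains the size of $\delta$.

**Proposition 1.** *If the $W_j$ with $j\in\mathcal R$ have nonnegative covariances, then (7) holds with $\delta=\max_{j\in\mathcal R}\operatorname E[p_j^2]/f_j$.*

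*Proof.* Each $W_l$ is a nonnegative multiple of $W_j$ plus a residual, and the residuals are jointly independent of $W_j$. So $\operatorname E[e^{-\Lambda}\mid W_j]$ is nonincreasing in $W_j$, whereas $p_j$ is increasing. These two functions have nonpositive covariance under the probability measure with density $p_j/f_j$. That is,

$$\operatorname E[p_j^2e^{-\Lambda}]\le\frac{\operatorname E[p_j^2]}{f_j}\operatorname E[p_je^{-\Lambda}].$$

Sum over $j$ and use $\Lambda e^{-\Lambda}\le1-e^{-\Lambda}$. ∎

The ratio $\operatorname E[p_j^2]/f_j$ is the probability that an admitted student would be admitted again if $\xi_j$ were redrawn.

### 3.2 Arbitrary correlations

With negative correlations, lowering one score raises others, and the preceding argument fails. However, only a few vectors can be pairwise strongly negatively correlated. The next lemma exploits this fact. Its proof adapts the probabilistic proof of the Caro–Wei bound (see Alon and Spencer 2016).

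**Lemma 1.** *Consider a finite graph with ordered vertices and no independent set of size greater than $\alpha$. Let $\mathcal N_j$ consist of $j$ and its earlier neighbors. For all numbers $a_j\ge0$,*

$$\sum_ja_j\exp\Bigl(-\sum_{l\in\mathcal N_j}a_l\Bigr)\le\alpha\bigl(1-e^{-\sum_ja_j}\bigr).$$

*Proof.* Mark each vertex $j$ independently with probability $1-e^{-a_j}$. Call a marked vertex a leader if no earlier neighbor is marked. The leaders form an independent set, which is empty if nothing is marked. Their expected number is thus at most the right side. Since $1-e^{-a_j}\ge a_je^{-a_j}$, the probability that $j$ is a leader is at least the $j$th term on the left. ∎

**Theorem 1** (Comparison inequality). *Let $\kappa\ge1$. For every covariance matrix and every set $\mathcal R$ of $\kappa$-reach schools, (7) holds with $\delta=\delta(\kappa)$.*

*Proof.* Put $k=\sqrt\kappa$. Write $W_j=\langle w_j,G\rangle$, where $G$ is a standard Gaussian vector, and let $s_j=|w_j|=(1-\sigma_j^2)^{1/2}$.

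(Small terms.) If $Y_j<-3k/4$, then $p_j\le e^{-9\kappa/32}\le e^{-\kappa/4}$. These terms contribute at most $e^{-\kappa/4}\Lambda e^{-\Lambda}\le e^{-\kappa/4}(1-e^{-\Lambda})$. It remains to bound $\sum_j\operatorname E[\psi_j(G)]$, where

$$\psi_j=p_j^2\,\mathbf 1\{Y_j\ge-3k/4\}\,e^{-\Lambda}.$$

(The graph.) Order $\mathcal R$ so that $\sigma_j$ is nonincreasing. Join $l$ and $j$ if $\langle w_l,w_j\rangle\ge-s_ls_j/\kappa$. A zero vector is joined to all others. For an independent set of size $n\ge2$, we have

$$0\le\Bigl|\sum w_j/s_j\Bigr|^2\le n-n(n-1)/\kappa,$$

so $n\le\kappa+1$. Define $\mathcal N_j$ as in Lemma 1, and let

$$a_l=e^{-2}p_l\,\mathbf 1\{Y_l\ge-2k\}.$$

(The shift.) We claim that for every $j\in\mathcal R$,

$$\operatorname E[\psi_j(G)]\le e^{2-\kappa/4}\operatorname E\Bigl[a_j\exp\Bigl(-\sum_{l\in\mathcal N_j}a_l\Bigr)\Bigr]. \tag{8}$$

If $s_j=0$, then $Y_j=-\tau_j\le-k$ and $\psi_j=0$. Otherwise, apply (4) with $b=k\sigma_jw_j/(2s_j^2)$, a shift that raises $Y_j$ by $k/2$. Below, quantities without an argument are evaluated at $G$. If $\psi_j(G+b)\ne0$, then $Y_j\ge-5k/4$. On this event we make three estimates.

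First, the exponent in (4) satisfies

$$\langle b,G\rangle+\frac{|b|^2}2=\frac{k}{2s_j^2}\Bigl(\sigma_j\tau_j+\sigma_j^2\bigl(Y_j+\tfrac k4\bigr)\Bigr)\ge\frac{k}{2s_j^2}\,(k-\sigma_j^2k)=\frac\kappa2 .$$

Second, by (5),

$$p_j(G+b)^2\le e^{\kappa/4}p_j=e^{2+\kappa/4}a_j .$$

Third, each $l\in\mathcal N_j$ has $\sigma_l\ge\sigma_j$ and $s_l\le s_j$. Therefore

$$Y_l(G+b)-Y_l=\frac{\langle w_l,b\rangle}{\sigma_l}\ge-\frac{\sigma_j}{\sigma_l}\cdot\frac{s_l}{s_j}\cdot\frac{k}{2\kappa}\ge-\frac1{2k}.$$

By (3), the derivative of $\ln\Phi$ on $[-2k-\frac1{2k},\infty)$ is at most $2k+\frac1{2k}+1\le4k$. So whenever $Y_l\ge-2k$, we have $p_l(G+b)\ge e^{-2}p_l$. It follows that $\Lambda(G+b)\ge\sum_{l\in\mathcal N_j}a_l$.

The three estimates together give (8).

(Summation.) Sum (8) over $j$, apply Lemma 1 with $\alpha=\kappa+1$, and use $\sum_ja_j\le\Lambda$. After adding the small terms, we obtain (7) with the constant $\bigl(1+e^2(\kappa+1)\bigr)e^{-\kappa/4}$, which is at most $\delta(\kappa)$. ∎

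**Corollary 1** (Accuracy of the surrogate). *If $\mathcal R$ is a set of $\kappa$-reach schools disjoint from $\mathcal B$, then $F_{\mathcal B}(\mathbf 1_{\mathcal R})\ge(1-\delta(\kappa))\,v(\mathcal B\cup\mathcal R)$.*

*Proof.* Fix $u$ and let $\mathcal R_u=\{j\in\mathcal R:t_j>u\}$. The integrand of $v(\mathcal B\cup\mathcal R\mid W)$ exceeds that of $F_{\mathcal B}(\mathbf 1_{\mathcal R}\mid W)$ by at most the middle expression of (6) for $\mathcal R_u$. By (6) and Theorem 1, the expected excess is at most $\delta(\kappa)$ times the probability that some college in $\mathcal R_u$ admits the student. Integrating over $u$ bounds the total excess by $\delta(\kappa)v(\mathcal R)\le\delta(\kappa)v(\mathcal B\cup\mathcal R)$. ∎

## 4 Approximation algorithms

### 4.1 Sampling the common factors

Admissions may be very unlikely, so we sample scenarios in which one occurs. Let $U(W)=\sum_jt_jp_j$ and $\bar U=\sum_jf_jt_j$. Because singletons are feasible, $v^*\ge\bar U/m$.

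To draw a scenario, pick $j$ with probability $f_jt_j/\bar U$. Draw its score conditional on reaching $\tau_j$, then draw $W$ from its Gaussian distribution given that score. The result has density $U/\bar U$ with respect to the original law of $W$. Given independent scenarios $W^1,\dots,W^n$ and a function $0\le\psi\le U$, put

$$\hat\psi=\frac{\bar U}n\sum_{i=1}^n\frac{\psi(W^i)}{U(W^i)}.$$

This is an unbiased estimate of $\operatorname E[\psi(W)]$ and an average of variables in $[0,\bar U]$. Hoeffding's inequality gives

$$\Pr\bigl[\,|\hat\psi-\operatorname E\psi|>\varepsilon v^*\bigr]\le2e^{-2n\varepsilon^2/m^2}. \tag{9}$$

Both $v(\mathcal X\mid W)$ and $F_{\mathcal B}(x\mid W)$ lie between $0$ and $U(W)$. We denote their estimates by $\hat v(\mathcal X)$ and $\hat F_{\mathcal B}(x)$. The first is nondecreasing and submodular, and the second is concave.

### 4.2 Rounding

The following is the pipage argument of Ageev and Sviridenko (2004).

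**Lemma 2.** *Let $x\in[0,1]^{\mathcal C\setminus\mathcal B}$ satisfy $\sum_{j\in\mathcal B}g_j+\sum_jg_jx_j\le H$. Suppose $\eta\ge0$ and $\hat v(\mathcal B\cup\{j\})-\hat v(\mathcal B)\le\eta$ whenever $x_j>0$. Then we can find in polynomial time a feasible portfolio $\mathcal X$ with $\hat v(\mathcal X)\ge\hat F_{\mathcal B}(x)-\eta$.*

*Proof.* Define $\hat V(x)$ by replacing each $e^{-x_jp_j}$ in $\hat F_{\mathcal B}(x)$ with $1-x_jp_j$. Then $\hat V\ge\hat F_{\mathcal B}$, the function $\hat V$ is multilinear, and $\hat V(\mathbf 1_{\mathcal R})=\hat v(\mathcal B\cup\mathcal R)$.

If $x_i$ and $x_j$ are fractional, vary them as $x_i+s/g_i$ and $x_j-s/g_j$. The cost is unchanged, and $\hat V$ is a quadratic in $s$ with nonnegative leading coefficient. We can therefore make one of the two coordinates integral without decreasing $\hat V$.

Repeat until at most one coordinate is fractional, and set that coordinate to zero. By submodularity, this last step costs at most $\eta$. ∎

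### 4.3 The algorithm

**Algorithm 1.** *Parameters:* $\kappa\ge1$, $\varepsilon\in(0,1)$, and an integer $N\ge0$.

1. Draw $n=\lceil m^2(m+3)/\varepsilon^2\rceil$ scenarios.
2. For each feasible $\mathcal B$ with $|\mathcal B|\le N+\lceil1/\varepsilon\rceil$:
   - (a) Let $\mathcal A$ be the set of $j\notin\mathcal B$ with $\hat v(\mathcal B\cup\{j\})-\hat v(\mathcal B)\le\varepsilon\hat v(\mathcal B)$.
   - (b) Maximize $\hat F_{\mathcal B}(x)$, to within $\varepsilon\bar U/m$, over the vectors $x\in[0,1]^{\mathcal A}$ that fit the remaining budget.
   - (c) Round $x$ using Lemma 2.
3. Return the rounded portfolio with the largest $\hat v$.

**Theorem 2** (Validity of Algorithm 1). *Let $\mathcal O$ be a feasible portfolio in which all but at most $N$ colleges are $\kappa$-reach schools. With probability at least $0.99$, the output $\mathcal X$ satisfies*

$$v(\mathcal X)\ge(1-\delta(\kappa))\,v(\mathcal O)-5\varepsilon v^* .$$

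*The computation time is $m^{N+\lceil1/\varepsilon\rceil}\operatorname{poly}(m,1/\varepsilon)$.*

*Proof.* (Accuracy.) Apply (9) to all the values $v(\mathcal Y)$ with $\mathcal Y\subseteq\mathcal C$, and to all the values $F_{\mathcal B}(\mathbf 1_{\mathcal O\setminus\mathcal B})$ with $\mathcal B\subseteq\mathcal O$. With probability at least $1-2^{m+2}e^{-2(m+3)}\ge0.99$, every one of these estimates is within $\varepsilon v^*$ of its target. Assume that this happens.

Start with the members of $\mathcal O$ that are not $\kappa$-reach schools. Add $\lceil1/\varepsilon\rceil$ further members of $\mathcal O$ greedily according to $\hat v$, stopping early if $\mathcal O$ is exhausted. Call the result $\mathcal B$.

By submodularity, the marginal value of any remaining member of $\mathcal O$ is at most each of the greedy gains, and hence at most $\varepsilon\hat v(\mathcal B)$. So $\mathbf 1_{\mathcal O\setminus\mathcal B}$ is feasible in step 2(b). By Corollary 1, that step finds an $x$ with

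$$\hat F_{\mathcal B}(x)\ge(1-\delta(\kappa))\,v(\mathcal O)-2\varepsilon v^* .$$

Rounding loses at most $\varepsilon\hat v(\mathcal B)\le2\varepsilon v^*$. Passing from $\hat v$ to $v$ for the returned portfolio loses at most $\varepsilon v^*$.

(Computation time.) The gradient of $\hat F_{\mathcal B}$ has norm at most $\bar U$, and the feasible region has diameter at most $\sqrt m$. Projected gradient ascent therefore completes step 2(b) in $O(m^3/\varepsilon^2)$ iterations. ∎

Taking $N=0$ and $\varepsilon=e^{-\kappa/4}/5$ gives the following.

**Corollary 2.** *Fix $\kappa\ge1$. In markets that consist of $\kappa$-reach schools, the ratio $1-17\kappa e^{-\kappa/4}$ is attainable in randomized polynomial time.*

### 4.4 Polynomial-time approximation scheme

When the noise is bounded below, a portfolio needs only boundedly many colleges that are not reach schools.

**Lemma 3.** *Suppose that all $\sigma_j\ge\sigma_0>0$. For $\kappa\ge1$ and $\varepsilon\in(0,1)$, set*

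$$b=\sqrt{2\ln(4/\varepsilon)},\qquad \pi_0=\Phi\Bigl(-\frac{b+\sqrt\kappa/\sigma_0}{\sigma_0}\Bigr),\qquad N=\Bigl\lceil\frac2{\pi_0}\ln\frac2\varepsilon\Bigr\rceil .$$

*Then some feasible portfolio $\mathcal O$ has $v(\mathcal O)\ge(1-\varepsilon)v^*$ and contains at most $N$ colleges that are not $\kappa$-reach schools.*

*Proof.* Consider any $N$ colleges that are not $\kappa$-reach schools. Each has $\tau_j<\sqrt\kappa/\sigma_0$, so $p_j\ge\pi_0$ unless $W_j<-b$. The latter event has probability at most $\varepsilon/4$. By Markov's inequality, it occurs for more than half of the colleges with probability at most $\varepsilon/2$. Thus all $N$ reject the student with probability at most $\varepsilon/2+e^{-\pi_0N/2}\le\varepsilon$.

If an optimal portfolio contains more than $N$ such colleges, keep the $N$ of highest utility along with all the reach schools. Let $t$ be the least utility among those $N$. For $u\ge t$, the integrand of (2) is unchanged. For $u<t$, its expectation is still at least $1-\varepsilon$. ∎

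**Theorem 3** (Approximation scheme). *Fix $\sigma_0>0$ and $\varepsilon\in(0,1)$. For markets in which all $\sigma_j\ge\sigma_0$, a randomized polynomial-time algorithm finds a feasible portfolio of valuation at least $(1-\varepsilon)v^*$ with probability at least $0.99$.*

*Proof.* Choose $\kappa=O(\log(2/\varepsilon))$ with $\delta(\kappa)\le\varepsilon$, and take $N$ and $\mathcal O$ from Lemma 3. Theorem 2 gives the ratio $(1-\varepsilon)^2-5\varepsilon\ge1-7\varepsilon$. Replace $\varepsilon$ by $\varepsilon/7$. ∎

The degree of the polynomial is $(2/\varepsilon)^{O(1/\sigma_0^4)}$. If the scores are specified only by a correlation matrix $\Sigma$ with least eigenvalue at least $\sigma_0^2$, the theorem applies with $\sigma_j=\sigma_0$ and $\operatorname{Cov}(W)=\Sigma-\sigma_0^2I$.

## 5 Hardness of approximation

We now show that the exponent $\kappa/4$ in Corollary 2 cannot be improved. We use the following assumption, which is implied by the randomized exponential time hypothesis.

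**Assumption 1.** For some $\gamma>0$, no bounded-error randomized algorithm solves 3SAT instances of size $n$ in time $2^{O(n^\gamma)}$.

**Theorem 4** (Lower bound). *Under Assumption 1, there is a constant $c>0$ with the following property. For every $\kappa\ge1$, no randomized polynomial-time algorithm attains the ratio $1-c\kappa^{-2}e^{-\kappa/4}$ with probability $2/3$ in all markets of $\kappa$-reach schools. This holds even if all correlations are nonnegative and the colleges have identical utilities, fees, cutoffs, and noise levels.*

We reduce from the maximum cut problem, which is APX-hard in degree three (Alimonti and Kann 2000). Precisely, there is a constant $\eta_0\in(0,1)$ for which the following task is NP-hard. Given a simple graph $\Gamma_0=(V_0,E_0)$ with degrees between one and three, find a two-coloring whose number of monochromatic edges is within $\eta_0|E_0|$ of the minimum.

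### 5.1 Encoding a graph

Fix an odd integer $\ell\ge11$. Replace each edge of $\Gamma_0$ by a path with $\ell$ edges, and call the result $\Gamma=(V,E)$. Let $M=|V|$, and let $\Delta\in[1,3]$ be the average degree of $\Gamma$.

An odd path can be properly two-colored exactly when its ends have different colors, and otherwise it needs just one monochromatic edge. So the two graphs have the same minimum number of monochromatic edges. Moreover, restricting a coloring of $\Gamma$ to $V_0$ does not increase the number of such edges.

**Lemma 4.** *We can assign in polynomial time distinct words $\omega(z)\in V_0^\ell$ to the vertices $z\in V$ so that two words are at Hamming distance one exactly when the vertices are adjacent. Furthermore, each word is at distance less than $\ell$ from at most $6\ell$ words.*

*Proof.* Color the edges of $\Gamma_0$ properly with the colors $1,\dots,5$. For color $i$, fix an ordering of the $\ell$ positions that begins with $i$ and ends with $i+5$. Give $u\in V_0$ the word $(u,\dots,u)$. Along the path for an edge $uu'$, oriented arbitrarily, change the letters from $u$ to $u'$ one at a time in the order belonging to its color.

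On a single path, Hamming distance equals path distance. Words with no common letter are at distance $\ell$. The remaining pairs are interior vertices of two paths with a common end $u$. Their distance is $|P\cup P'|$, where $P$ and $P'$ are the nonempty sets of positions not holding $u$. If both sets are singletons, they differ, because the edge colors differ. So the distance is at least two.

Finally, a word shares a letter only with words on at most five paths, and $5(\ell+1)\le6\ell$. ∎

Since $\Gamma$ has no triangles, the words of two neighbors of $z$ differ from $\omega(z)$ in different positions.

### 5.2 The market

Fix an integer $\kappa\ge2$ and a number $0<\beta\le1/(10\kappa)$. In this section, limits are taken as $M\to\infty$ with $\ell,\kappa,\beta$ fixed. All $o(1)$ terms are uniform over colleges and portfolios. Set

$$r=\Bigl\lceil\frac{4\ln M}{\ell-2}\Bigr\rceil,\qquad q_0=\Phi\bigl(-\sqrt{r/2}\bigr),\qquad d=\lceil\beta/q_0\rceil,\qquad \nu=r\ell d+\kappa .$$

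Then $dq_0\to\beta$. By (3), $d=\Theta(\sqrt r\,e^{r/4})=M^{1/(\ell-2)+o(1)}$, so $\nu=o(d^2)$.

A *block* contains one college for each $x\in V^d$. Using independent standard normal variables $G_0$, $G_{i,k,u}$, and $\xi_x$, define

$$Q_x=\sqrt r\sum_{i=1}^d\sum_{k=1}^\ell G_{i,k,\omega(x_i)_k}+\sqrt\kappa\,\xi_x,\qquad S_x=\frac{\sqrt{d^2-\nu}\;G_0+Q_x}{d}.$$

College $x$ has score $S_x$ and cutoff $d$. The score has variance one, and its noise level is $\sqrt\kappa/d$. Thus $x$ is a $\kappa$-reach school. All covariances are rational and nonnegative.

Let $f=\Phi(-d)$, and note that $fM^d\le e^{-d^2/2+d\ln M}\to0$. The market consists of $2\lceil1/(2fM^d)\rceil$ independent blocks. Its size $m$ satisfies $fm\to1$, so $m=e^{O(d^2)}$. All utilities and fees equal one, and $H=m/2$. (Only the limits $dq_0\to\beta$ and $fm\to1$ are used, so the ceilings that involve $\Phi$ may be computed approximately.)

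Join two colleges of the same block if they differ in exactly one coordinate and their entries there are adjacent in $\Gamma$. The resulting graph has $md\Delta/2$ edges. Varying one coordinate while fixing the rest partitions these edges into copies of $\Gamma$.

### 5.3 Overlap between colleges

Say that $y$ *beats* $x$ if they lie in the same block and $Q_y>Q_x$. Let $\Pr_x$ be the probability measure with density $e^{Q_x-\nu/2}$, and let $\operatorname E_x$ denote its expectation.

**Lemma 5.** *The distribution of $(Q_y)_y$ given $S_x\ge d$ is within $o(1)$, in total variation, of its distribution under $\Pr_x$.*

*Proof.* Both distributions reweight the original one by a function of $Q_x$ alone. It is therefore enough to compare the two laws of $Q_x$. Under $\Pr_x$, the law is $N(\nu,\nu)$. Given $S_x=s$, it is $N\bigl(\nu s/d,\ \nu(1-\nu/d^2)\bigr)$.

Given $S_x\ge d$, we have $S_x\le d+1$ with probability $1-o(1)$. For $s\in[d,d+1]$, the means differ by at most $\sqrt\nu/d=o(1)$ standard deviations, and the ratio of the variances tends to one. ∎

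Under $\Pr_x$, the underlying normal variables remain independent, and the mean of each becomes its coefficient in $Q_x$. Hence, for $y\ne x$,

$$Q_y-Q_x=\sum_{i:\,y_i\ne x_i}D_{i,y_i}+\sqrt\kappa\,(\xi_y-\xi_x). \tag{10}$$

Here $\xi_x\sim N(\sqrt\kappa,1)$, and $D_{i,z}\sim N(-rk,2rk)$ if the words of $z$ and $x_i$ are at distance $k$. Variables $D_{i,z}$ with different $i$ are independent, and all of them are independent of the $\xi$'s.

Call a pair $(i,z)$ with $z\ne x_i$ *near* if $z$ is adjacent to $x_i$, and *far* otherwise. There are at most $3d$ near pairs. Their variables are independent, by the remark after Lemma 4. A given neighbor beats $x$ with probability

$$q=\Phi\bigl(-\sqrt{(r+\kappa)/2}\bigr)=(1+o(1))\,e^{-\kappa/4}q_0 .$$

Thus $dq\to a$, where $a=\beta e^{-\kappa/4}$. The next lemma shows that every other effect carries the same factor $e^{-\kappa/4}$, together with an additional small factor.

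**Lemma 6.** *Let $\zeta=162\beta\kappa^2+3e^{-\kappa/4}$. If $x$ has $\deg_{\mathcal X}(x)$ neighbors in $\mathcal X$, then*

$$\bigl|\Pr\nolimits_x[\text{some }y\in\mathcal X\text{ beats }x]-q\deg_{\mathcal X}(x)\bigr|\le a\zeta+o(1).$$

*Proof.* Let $D$ be the variable of a near pair. Bounding $\ln\Phi$ by its tangent at $-\sqrt{r/2}$ gives

$$\Pr\nolimits_x[D\ge s]\le q_0e^{-\theta s}\quad\text{for all real }s,\qquad\text{where }\theta=\frac{h(\sqrt{r/2})}{\sqrt{2r}}\in\Bigl[\frac12,\frac12+\frac1r\Bigr]. \tag{11}$$

For a pair at distance $k$, we have $\operatorname E_x[e^{D_{i,z}/2}]=e^{-rk/4}$. Lemma 4 and the bound $M\le e^{r(\ell-2)/4}$ give

$$\sum_{(i,z)\text{ far}}\operatorname E_x[e^{D_{i,z}/2}]\le d\bigl(6\ell e^{-r/2}+Me^{-r\ell/4}\bigr)=o(1). \tag{12}$$

(Lower bound.) Let $y$ and $y'$ be distinct neighbors of $x$. Condition on the $\xi$'s and apply (11) twice. The probability that both beat $x$ is at most

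$$q_0^2\operatorname E_x\bigl[e^{\theta\sqrt\kappa(\xi_y+\xi_{y'}-2\xi_x)}\bigr]=q_0^2\,e^{\kappa(3\theta^2-2\theta)}=(1+o(1))\,q_0^2e^{-\kappa/4}.$$

There are at most $9d^2/2$ such pairs. By Bonferroni's inequality, the probability in the lemma is at least $q\deg_{\mathcal X}(x)-\frac92\beta a-o(1)$, and $\frac92\beta\le\zeta$.

(Upper bound.) Neighbors contribute at most $q\deg_{\mathcal X}(x)$. We must bound the probability that a non-neighbor beats $x$. Let $\mathcal E$ be the event that every $D_{i,z}\le\kappa$. By (11), (12), and Markov's inequality,

$$\Pr\nolimits_x[\mathcal E\text{ fails}]\le3\beta e^{-\kappa/2}+o(1). \tag{13}$$

Put $\lambda=\frac12+\frac1\kappa\le1$ and $\mu_{i,z}=\operatorname E_x[e^{\lambda\min\{D_{i,z},\kappa\}}]$. For a near pair and large $r$, (11) gives

$$\mu_{i,z}\le q_0\int_{-\infty}^\kappa\lambda e^{(\lambda-\theta)s}\,ds=(1+o(1))\,e\lambda\kappa q_0\le3\kappa q_0 .$$

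For a far pair, $\mu_{i,z}\le e\operatorname E_x[e^{D_{i,z}/2}]$, and these terms sum to $o(1)$ by (12). Therefore $\mu=\sum\mu_{i,z}\le9\beta\kappa+o(1)\le1$.

On $\mathcal E$, bound the indicator that $y$ beats $x$ by $e^{\lambda(Q_y-Q_x)}$. The noise term of (10) contributes the factor

$$e^{\kappa(\lambda^2-\lambda)}=e^{-\kappa/4+1/\kappa}\le2e^{-\kappa/4}.$$

By independence,

$$\Pr\nolimits_x[\mathcal E,\ y\text{ beats }x]\le2e^{-\kappa/4}\prod_{i:\,y_i\ne x_i}\mu_{i,y_i}.$$

A non-neighbor that differs from $x$ in one coordinate corresponds to a far pair, so these colleges contribute $o(1)$ in total. Those that differ in at least two coordinates contribute at most

$$2e^{-\kappa/4}\sum_{n\ge2}\frac{\mu^n}{n!}\le2e^{-\kappa/4}\mu^2\le162\beta^2\kappa^2e^{-\kappa/4}+o(1).$$

Adding (13) gives $a\zeta+o(1)$. ∎

### 5.4 Proof of Theorem 4

(Valuation of a portfolio.) Let $|\mathcal X|=m/2$. Let $\pi_b$ be the probability that some college of $\mathcal X$ in block $b$ admits the student, and put $\Pi(\mathcal X)=\sum_b\pi_b$. Then $\Pi(\mathcal X)\le fm/2=\frac12+o(1)$, and every $\pi_b\le fM^d=o(1)$. Since the blocks are independent,

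$$v(\mathcal X)=1-e^{-\Pi(\mathcal X)}+o(1). \tag{14}$$

The student is admitted within a block exactly when she is admitted by the member of $\mathcal X$ that gives her the highest score there. Ties have probability zero. Lemmas 5 and 6 therefore give

$$\Bigl|\Pi(\mathcal X)-f\sum_{x\in\mathcal X}\bigl(1-q\deg_{\mathcal X}(x)\bigr)\Bigr|\le\frac{a\zeta}2+o(1).$$

Let $e_1$ and $e_0$ count the edges inside $\mathcal X$ and inside its complement. Let $u(\mathcal X)$ be the fraction of edges of these two kinds, so that $e_1+e_0=u(\mathcal X)\,md\Delta/2$.

The degree of a uniformly random college is a sum of $d$ independent variables with mean $\Delta$ and variance at most one. Because $\mathcal X$ and its complement have equal size,

$$|2e_1-2e_0|\le\sum_x|\deg(x)-d\Delta|\le m\sqrt d .$$

Hence $\sum_{x\in\mathcal X}\deg_{\mathcal X}(x)=2e_1=u(\mathcal X)\,md\Delta/2+o(md)$. We conclude that

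$$\Bigl|\Pi(\mathcal X)-\frac12+\frac{a\Delta}2\,u(\mathcal X)\Bigr|\le\frac{a\zeta}2+o(1). \tag{15}$$

(From colorings to portfolios.) Let $\chi:V\to\{0,1\}$ minimize the fraction of monochromatic edges in $\Gamma$, and call that fraction $u^*$. Color college $x$ by $\sum_i\chi(x_i)\bmod2$. Form $\mathcal X^\circ$ by taking color $0$ in half of the blocks and color $1$ in the other half. Then $|\mathcal X^\circ|=m/2$ and $u(\mathcal X^\circ)=u^*$.

(From portfolios to colorings.) Suppose an algorithm returns $\mathcal X$ with $v(\mathcal X)\ge(1-\varepsilon)v^*$. Add colleges until $|\mathcal X|=m/2$. Since $v^*\le1$, we have $v(\mathcal X)\ge v(\mathcal X^\circ)-\varepsilon$. The slope of $1-e^{-\Pi}$ exceeds $\frac12$ in the relevant range, so (14) gives $\Pi(\mathcal X)\ge\Pi(\mathcal X^\circ)-2\varepsilon-o(1)$. By (15) and $\Delta\ge1$,

$$u(\mathcal X)\le u^*+4\varepsilon/a+2\zeta+o(1).$$

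Let $\eta=\eta_0/\ell$, and let $\kappa_0\ge2$ be an integer with $3e^{-\kappa_0/4}\le\eta/16$. For integers $\kappa\ge\kappa_0$, choose

$$\beta=\frac{\eta}{2600\kappa^2},\qquad \varepsilon=\frac{\eta a}8=\frac{\eta^2}{20800}\,\kappa^{-2}e^{-\kappa/4}.$$

Then $\zeta\le\eta/8$, and $u(\mathcal X)\le u^*+\eta$ for large $M$. The copies of $\Gamma$ partition the edges, so $\mathcal X$ colors some copy with a monochromatic fraction of at most $u^*+\eta$. We find that copy by inspection. Restricted to $V_0$, its coloring is within $\eta\ell|E_0|=\eta_0|E_0|$ of the minimum, which solves the NP-hard task.

(Computation time.) A 3SAT instance of size $n$ leads to $M=O(\ell n^C)$ for an absolute constant $C$. The whole procedure takes time

$$\operatorname{poly}(m)=e^{O(d^2)}\le\exp\bigl(n^{2C/(\ell-2)+o(1)}\bigr).$$

If we choose $\ell$ with $2C/(\ell-2)<\gamma$, this contradicts Assumption 1. The choice of $\ell$, and hence of $\eta$ and $\kappa_0$, does not depend on $\kappa$.

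Finally, for real $\kappa\ge1$, use the construction with $\max\{\lceil\kappa\rceil,\kappa_0\}$ in place of $\kappa$. Its colleges are $\kappa$-reach schools, and the bound changes by a factor that depends only on $\kappa_0$. ∎

Combining Corollary 2 with Theorem 4 determines the exponent.

**Corollary 3** (Sharp error exponent). *Let $\alpha(\kappa)$ be the supremum of the ratios attainable in randomized polynomial time in markets of $\kappa$-reach schools. Under Assumption 1, for all $\kappa\ge1$,*

$$c\,\kappa^{-2}e^{-\kappa/4}\le1-\alpha(\kappa)\le17\kappa e^{-\kappa/4}.$$

In the hard markets, $\sigma_j^2=\kappa/d^2\sim\kappa/(2\ln m)$. So under Assumption 1, the hypothesis of Theorem 3 cannot be weakened to $\sigma_j^2\ge K/\ln m$ for any constant $K$.

## 6 Conclusion and ideas for future research

We have shown that a nearly optimal application portfolio can be computed without independence and without a bound on the number of common factors. Gaussian scores with a fixed share of idiosyncratic noise are enough. Apart from boundedly many colleges, the student then faces an almost concave problem. Table 1 summarizes the results.

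| Market | Result | Reference |
|---|---|---|
| All $\sigma_j\ge\sigma_0$, with $\sigma_0>0$ fixed | Randomized PTAS | Theorem 3 |
| All $\sigma_j\tau_j\ge\sqrt\kappa$, with $\kappa\ge1$ fixed | Ratio $1-17\kappa e^{-\kappa/4}$ in randomized polynomial time | Corollary 2 |
| The same, under Assumption 1 | Ratio $1-c\kappa^{-2}e^{-\kappa/4}$ unattainable in randomized polynomial time | Theorem 4 |

*Table 1: Approximability of problem (1).*

### 6.1 Practical computation

The enumeration in Theorem 3 is far too large to carry out, and $\delta(\kappa)$ is small only when $\kappa$ is large. We have not tested the algorithm numerically. Proposition 1 suggests that the surrogate may be useful at moderate selectivity when correlations are nonnegative. We do not know whether a scheme exists whose polynomial degree is independent of $\varepsilon$.

### 6.2 Pairwise bounds on correlation

The hard markets contain colleges whose scores have correlation tending to one. It is open whether a PTAS exists when all pairwise correlations are bounded away from one but the correlation matrix may be singular.

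### 6.3 Sharper lower bounds

Our reduction is subexponential rather than polynomial, so Theorem 4 does not establish NP-hardness. A polynomial reduction would weaken the assumption it needs. A factor of order $\kappa^3$ also remains between the two sides of Corollary 3.
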